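# A Short Proof of the Semismooth Inverse Function Theorem, with Applications to Generalized Equations and the Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meng, Sun, and Zhao proved that, in finite dimensions, semismoothness at a single point passes from a locally Lipschitz homeomorphism to its inverse. We derive their theorem, in all four of its versions, from one inequality between function values. The proof never differentiates the inverse or inverts a Jacobian, and it uses no coderivatives. We recover their theorem on generalized equations under the same nonsingularity condition. We also show that the proximal mapping of a lower semicontinuous proper convex function is semismooth at a point exactly when the projector onto the epigraph is semismooth at a corresponding point. This removes an interiority assumption from their result and adds the converse.

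**Keywords:** Semismoothness, Inverse Functions, Generalized Equations, Moreau-Yosida Regularization

## 1 Introduction

This paper concerns the semismoothness of inverse functions and of two kinds of solution mappings built from them. Throughout, $X$, $Y$, and $U$ are finite dimensional real inner product spaces. We write $J$ for the Fréchet derivative and $*$ for the adjoint. The normal cone and the metric projector of a nonempty closed convex set $K$ are $N_K$ and $\Pi_K$.

The first solution mapping comes from the generalized equation studied by Shapiro [18],

$$F(x,u)+J_xG(x,u)^*\lambda=0,\qquad \lambda\in N_K(G(x,u)). \tag{1.1}$$

Here $u$ is a parameter, $F:X\times U\to X$ is of class $C^1$, $G:X\times U\to Y$ is of class $C^2$, and $K\subseteq Y$ is nonempty, closed, and convex. Since $\lambda\in N_K(y)$ means $y=\Pi_K(y+\lambda)$, the solutions of (1.1) are the zeros of

$$H(x,\lambda,u):=\begin{bmatrix}F(x,u)+J_xG(x,u)^*\lambda\\ G(x,u)-\Pi_K(G(x,u)+\lambda)\end{bmatrix}. \tag{1.2}$$

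The second comes from the Moreau-Yosida regularization

$$\hat f_\varepsilon(u):=\min_{x\in X}\Big\{f(x)+\frac{\varepsilon}{2}\|u-x\|^2\Big\},\qquad \varepsilon>0, \tag{1.3}$$

of a lower semicontinuous proper convex function $f:X\to\mathbb R\cup\{+\infty\}$. The unique minimizer in (1.3), as a function of $u$, is the proximal mapping.

Meng, Sun, and Zhao [10] deduced their results on both problems from one main theorem [10, Theorem 2.2], which says that inverting a locally Lipschitz homeomorphism preserves semismoothness at a point. Gowda [5] had earlier treated functions that are semismooth on an open set. The proof in [10] compares the Jacobians of the function and its inverse, and it draws on results of Kummer [6, 8], Qi [14], and Sun and Sun [19]. Gfrerer and Outrata [4] later gave a characterization by coderivatives, from which the G-semismooth case follows by symmetry. The recent extension to arbitrary orders by Ma, Ma, and Sun [9, Proposition 2] again rests on [10] and [8].

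Our proof measures how far a function is from being positively homogeneous. Suppose that $\Psi(0)=0$ and that $\Psi^{-1}$ has Lipschitz constant $L$. For small $y=\Psi(x)$ and $0<s<1$,

$$\|\Psi^{-1}(sy)-s\Psi^{-1}(y)\|\le L\,\|\Psi(sx)-s\Psi(x)\|.$$

Each version of semismoothness turns out to be a bound on this defect, so the inequality transfers all of them at once.

Section 2 contains the complete proof of the main theorem, which consists of Lemma 2.1 and the inequality above. Section 3 applies the theorem to (1.1). Section 4 applies it to (1.3) through an explicit pair of mutually inverse maps. Section 5 concludes.

## 2 Semismoothness of Locally Lipschitz Homeomorphisms and Their Inverses

Let $\mathcal O\subseteq X$ be open and let $\Phi:\mathcal O\to Y$ be locally Lipschitz. Rademacher's theorem says that the set $\mathcal D_\Phi$ of points where $\Phi$ is differentiable has full measure in $\mathcal O$. Clarke's generalized Jacobian is

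$$\partial\Phi(x):=\operatorname{conv}\Big\{\lim_{k\to\infty}J\Phi(x^k)\ \Big|\ x^k\in\mathcal D_\Phi,\ x^k\to x\Big\}.$$

Taking a constant sequence shows that $J\Phi(x)\in\partial\Phi(x)$ for $x\in\mathcal D_\Phi$.

**Definition 2.1.** *We call $\Psi:\mathcal O\to X$ a locally Lipschitz homeomorphism near $x_0\in\mathcal O$ if, on some open neighborhood $\mathcal N\subseteq\mathcal O$ of $x_0$, it is Lipschitz and injective, and $\Psi^{-1}:\Psi(\mathcal N)\to\mathcal N$ is Lipschitz.*

The set $\Psi(\mathcal N)$ is then open, as is implicit in [10]. Indeed, by Brouwer's invariance of domain, a continuous injection of an open subset of $X$ into $X$ has open image.

Semismoothness goes back to Mifflin [11] and, for vector valued functions, to Qi and Sun [15]. The version without directional differentiability is named after Gowda [5]. We use the definitions of [10].

**Definition 2.2.** *The function $\Phi$ is G-semismooth (strongly G-semismooth) at $\bar x\in\mathcal O$ if, as $x\to\bar x$,*

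$$\sup_{V\in\partial\Phi(x)}\|\Phi(x)-\Phi(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|)\qquad\big(=O(\|x-\bar x\|^2)\big).$$

*It is semismooth (strongly semismooth) at $\bar x$ if, in addition, it is directionally differentiable at $\bar x$.*

Translations do not affect these properties, so in proofs we may take $\bar x=0$ and $\Phi(0)=0$. We then put

$$E_\Phi(x,s):=\Phi(sx)-s\Phi(x),\qquad 0<s<1.$$

**Lemma 2.1.** *Let $\Phi$ be Lipschitz near $0$, with $\Phi(0)=0$. In the following estimates $x\to0$, and the bounds are uniform in $s\in(0,1)$.*

*(i) $\Phi$ is G-semismooth (strongly G-semismooth) at $0$ if and only if*

$$\|E_\Phi(x,s)\|/(1-s)=o(\|x\|)\qquad\big(=O(\|x\|^2)\big).$$

*(ii) $\Phi$ is directionally differentiable at $0$ if and only if*

$$\|E_\Phi(x,s)\|/s=o(\|x\|).$$

**Proof.** (i) Let $\Phi$ be Lipschitz on $B:=\{x\mid\|x\|<r\}$, and let $\eta\ge0$. We show that the two bounds

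$$\|\Phi(x)-Vx\|\le\eta\|x\|\qquad\forall\,x\in B,\ V\in\partial\Phi(x), \tag{2.1}$$

$$\|E_\Phi(x,s)\|\le\eta(1-s)\|x\|\qquad\forall\,x\in B,\ s\in(0,1) \tag{2.2}$$

are equivalent. The two assertions of (i) are then the cases $\eta=o(1)$ and $\eta=O(r)$ as $r\downarrow0$.

Assume (2.2). For $x\in B\cap\mathcal D_\Phi$,

$$\frac{E_\Phi(x,s)}{1-s}=\Phi(x)-\frac{\Phi(x)-\Phi(sx)}{1-s}\ \longrightarrow\ \Phi(x)-J\Phi(x)x\qquad\text{as } s\uparrow1.$$

Thus $\|\Phi(x)-J\Phi(x)x\|\le\eta\|x\|$. Taking limits and convex combinations gives (2.1).

Assume (2.1). By Rademacher's theorem and Fubini's theorem in polar coordinates, almost every $x\in B$ satisfies $tx\in\mathcal D_\Phi$ for almost every $t\in(0,1)$. For such an $x$, the function $t\mapsto\Phi(tx)/t$ is Lipschitz on $[s,1]$, and almost everywhere on this interval

$$\Big\|\frac{d}{dt}\frac{\Phi(tx)}{t}\Big\|=\frac{\|J\Phi(tx)(tx)-\Phi(tx)\|}{t^2}\le\frac{\eta\|x\|}{t}\le\frac{\eta\|x\|}{s}.$$

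Integrating over $[s,1]$ and multiplying by $s$ gives the bound in (2.2). By continuity it holds for every $x\in B$.

(ii) Put $\Phi_t(h):=\Phi(th)/t$ for $\|h\|=1$ and small $t>0$. Since

$$E_\Phi(th,s)/(st)=\Phi_{st}(h)-\Phi_t(h),$$

the estimate in (ii) is Cauchy's criterion for the uniform convergence of $\Phi_t$ on the unit sphere as $t\downarrow0$. The sphere is compact and the $\Phi_t$ have a common Lipschitz constant. Uniform convergence is therefore equivalent to pointwise convergence, which is directional differentiability at $0$. $\square$

We can now prove [10, Theorem 2.2].

**Theorem 2.1.** *Let $\Psi:\mathcal O\to X$ be a locally Lipschitz homeomorphism near $x_0$, and let $\mathcal N$ be any neighborhood as in Definition 2.1. For every $\bar x\in\mathcal N$ and $\bar y:=\Psi(\bar x)$:*

*(i) $\Psi$ is G-semismooth (strongly G-semismooth) at $\bar x$ if and only if $\Psi^{-1}$ is so at $\bar y$;*

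*(ii) $\Psi$ is semismooth (strongly semismooth) at $\bar x$ if and only if $\Psi^{-1}$ is so at $\bar y$.*

**Proof.** Take $\bar x=\bar y=0$, and let $L$ be a Lipschitz constant of $\Psi^{-1}$. For $y$ near $0$ put $x:=\Psi^{-1}(y)$, so that $\|x\|\le L\|y\|$. If $y$ is small enough, then $sx\in\mathcal N$ and $sy\in\Psi(\mathcal N)$ for all $s\in(0,1)$, and

$$\|E_{\Psi^{-1}}(y,s)\|=\|\Psi^{-1}(s\Psi(x))-\Psi^{-1}(\Psi(sx))\|\le L\,\|E_\Psi(x,s)\|. \tag{2.3}$$

Hence each estimate in Lemma 2.1 passes from $\Psi$ to $\Psi^{-1}$. Exchanging $\Psi$ and $\Psi^{-1}$ gives the converses. $\square$

Taking $\eta=O(r^\gamma)$ in (2.1) and (2.2) gives the same result for G-semismoothness of any order $\gamma>0$, that is, with remainder $O(\|x-\bar x\|^{1+\gamma})$ in Definition 2.2. This is [9, Proposition 2(i)].

For comparison, the proof in [10] has five steps:

1. the nonsingularity of limiting Jacobians, from [6];
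2. a uniform bound on their inverses, from [14];
3. a lemma showing that $\Psi$ and $\Psi^{-1}$ are differentiable at corresponding points, with inverse Jacobians;
4. a reduction to points of differentiability, from [19];
5. the directional differentiability of the inverse, from [8].

Only the fourth step remains above, as the sentence on limits and convex combinations. The route through [4] uses limiting normal cones and the theorem relating coderivatives to Clarke's Jacobian [16, Theorem 9.62]; see [4, Corollary 3.3 and Proposition 3.7]. Those results give the G-semismooth case, and the other three cases need further arguments. Here, one integration along rays and Cauchy's criterion reduce all four cases to (2.3).

Lemma 2.1 has several antecedents. Its two parts together say that $\Phi$ is semismooth at $0$ exactly when $\|E_\Phi(x,s)\|/(s(1-s))=o(\|x\|)$ uniformly in $s$. For real valued functions, the one-sided form of this bound is approximate starshapedness, which Ngai and Penot [13] studied in connection with semismoothness. Integration along rays is a familiar device in this subject; compare [1, Section 7.4]. The compactness argument in (ii) is the usual one for Lipschitz functions; see Shapiro [17]. Our contribution is to combine the two-sided vector bounds with (2.3).

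The rest of this section prepares the applications. From now on, **P** stands for any one of the four properties in Definition 2.2. The next rules are well known (cf. [11, 2]), and Lemma 2.1 gives a quick proof.

**Lemma 2.2.** *For locally Lipschitz functions the following hold.*

*(i) A $C^1$ function is semismooth. It is strongly semismooth if its derivative is locally Lipschitz.*

*(ii) If $\Phi_1$ and $\Phi_2$ have P at $\bar x$, then so does $(\Phi_1,\Phi_2)$.*

*(iii) If $\Phi$ has P at $\bar x$ and $\Theta$ has P at $\Phi(\bar x)$, then $\Theta\circ\Phi$ has P at $\bar x$.*

**Proof.** Translate all base points and their images to $0$. In (i), $\partial\Phi(x)=\{J\Phi(x)\}$, and the claim follows from

$$\Phi(x)-J\Phi(x)x=\int_0^1[J\Phi(tx)-J\Phi(x)]x\,dt.$$

For (ii), apply Lemma 2.1 to $E_{(\Phi_1,\Phi_2)}=(E_{\Phi_1},E_{\Phi_2})$. For (iii), let $L$ be a Lipschitz constant of $\Theta$ near $0$. Adding and subtracting $\Theta(s\Phi(x))$ gives

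$$\|E_{\Theta\circ\Phi}(x,s)\|\le L\|E_\Phi(x,s)\|+\|E_\Theta(\Phi(x),s)\|.$$

Since $\|\Phi(x)\|=O(\|x\|)$, Lemma 2.1 applies again. $\square$

The strict derivative $D_*\Phi(x)(d)$ is the set of all limits of $[\Phi(x^k+t_kd)-\Phi(x^k)]/t_k$ with $x^k\to x$ and $t_k\downarrow0$. The following implicit function theorem is [10, Corollary 2.2]. Its existence part is due to Kummer [7].

**Corollary 2.1.** *Let $H:X\times U\to X$ be Lipschitz near a zero $(x_0,u_0)$, and suppose that*

$$0\in D_*H(x_0,u_0)(d,0)\ \Longrightarrow\ d=0. \tag{2.4}$$

*Then there is a Lipschitz function $x(\cdot)$ on an open neighborhood $\mathcal V$ of $u_0$ with $x(u_0)=x_0$ and $H(x(u),u)=0$ on $\mathcal V$. It has P at $u\in\mathcal V$ whenever $H$ has P at $(x(u),u)$.*

**Proof.** There is $\kappa>0$ such that

$$\|x'-x\|\le\kappa\|H(x',u)-H(x,u)\| \tag{2.5}$$

for all $x,x'$ near $x_0$ and $u$ near $u_0$. Otherwise we could find $(x^k,u^k)\to(x_0,u_0)$, $t_k\downarrow0$, and unit vectors $d^k\to d$ with

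$$[H(x^k+t_kd^k,u^k)-H(x^k,u^k)]/t_k\to0.$$

Since $H$ is Lipschitz, $d^k$ may be replaced by $d$ here, contradicting (2.4).

Let $L$ be a Lipschitz constant of $H$ near $(x_0,u_0)$. By (2.5), near this point

$$\|x'-x\|\le\kappa\|H(x',u')-H(x,u)\|+\kappa L\|u'-u\|.$$

Thus $\Psi(x,u):=(H(x,u),u)$ is a locally Lipschitz homeomorphism near $(x_0,u_0)$. Its local inverse is defined on an open set containing $(0,u_0)$. Define $(x(u),u):=\Psi^{-1}(0,u)$, and apply Theorem 2.1 and Lemma 2.2. $\square$

## 3 Semismoothness of Solutions to Parameterized Generalized Equations

Let $F$, $G$, and $K$ be as in (1.1), and let $H$ be given by (1.2).

**Theorem 3.1.** *Suppose that $H(x_0,\lambda_0,u_0)=0$ and that*

$$0\in D_*H(x_0,\lambda_0,u_0)(\Delta x,\Delta\lambda,0)\ \Longrightarrow\ (\Delta x,\Delta\lambda)=0. \tag{3.1}$$

*Put $z_0:=G(x_0,u_0)+\lambda_0$. Then:*

*(i) near $u_0$, problem (1.1) has a Lipschitz solution $(x(\cdot),\lambda(\cdot))$ with value $(x_0,\lambda_0)$ at $u_0$;*

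*(ii) this solution is G-semismooth (semismooth) at $u_0$ if $\Pi_K$ is so at $z_0$;*

*(iii) it is strongly G-semismooth (strongly semismooth) at $u_0$ if $\Pi_K$ is so at $z_0$ and both $JF$ and $J^2G$ are Lipschitz near $(x_0,u_0)$.*

**Proof.** The function $H$ is built from $\Pi_K$ and $C^1$ functions by pairing and composition. Under the assumptions of (iii), these $C^1$ functions have Lipschitz derivatives near the relevant points. Hence $H$ is locally Lipschitz, and by Lemma 2.2 it has at $(x_0,\lambda_0,u_0)$ the property assumed of $\Pi_K$ in (ii) or (iii). Apply Corollary 2.1 with $(x,\lambda)$ as the unknown. $\square$

The proof is local, so $F$ and $G$ need only be defined near $(x_0,u_0)$. In [10], the set $K$ is first reduced to a closed convex cone $Q$ by a $C^2$ mapping $\Xi$. Replacing $(G,K)$ by $(\Xi\circ G,Q)$ above gives [10, Theorem 3.1]. A second order condition that ensures (3.1) for the reduced problem is given in [10, Proposition 3.2]; we neither use nor reprove it.

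## 4 The Moreau-Yosida Regularization and the Epigraph Projector

Let $f$ and $\varepsilon$ be as in (1.3), and let $x(u)$ be the minimizer there. Put

$$t(u):=f(x(u)),\qquad w(u):=(x(u),t(u)),\qquad \Omega:=\operatorname{epi}f.$$

We use three classical facts [12, 16]:

- The mapping $x(\cdot)$ is nonexpansive.
- The function $\hat f_\varepsilon$ is differentiable, with $\nabla\hat f_\varepsilon(u)=\varepsilon(u-x(u))$.
- One has $p=x(u)$ if and only if $\varepsilon(u-p)$ is a subgradient of $f$ at $p$.

In particular $\nabla\hat f_\varepsilon$ is Lipschitz, and

$$t(u)=\hat f_\varepsilon(u)-\frac{\varepsilon}{2}\|u-x(u)\|^2 \tag{4.1}$$

is locally Lipschitz, even where $x(u)$ lies on the boundary of $\operatorname{dom}f$.

The next lemma is a form of the known relation between proximal mappings and projections onto epigraphs; see [10, Section 4] and Friedlander, Goodwin, and Hoheisel [3].

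**Lemma 4.1.** *For $p,v\in X$, $\tau\in\mathbb R$, and $\mu>0$,*

$$(p,\tau)=\Pi_\Omega(p+\mu v,\tau-\mu)\quad\Longleftrightarrow\quad(p,\tau)=w(p+v/\varepsilon).$$

**Proof.** The left side says that $f(p)\le\tau$ and that $\langle v,y-p\rangle\le r-\tau$ for all $(y,r)\in\Omega$. The choice $(y,r)=(p,f(p))$ forces $\tau=f(p)$. So the left side holds exactly when $\tau=f(p)$ and $v$ is a subgradient of $f$ at $p$. By the third fact above, this is the right side. $\square$

For $z=(y,r)\in X\times\mathbb R$ write $(p,\tau):=\Pi_\Omega(z)$, and let $\mathcal W$ be the open set of those $z$ with $\tau>r$. Define

$$\Gamma(u,\mu):=w(u)+\mu\big(\varepsilon(u-x(u)),\,-1\big),\qquad (u,\mu)\in X\times(0,\infty),$$

$$\Lambda(z)=(\Lambda_1(z),\Lambda_2(z)):=\Big(p+\frac{y-p}{\varepsilon(\tau-r)},\ \tau-r\Big),\qquad z\in\mathcal W.$$

Thus $\Gamma$ is a $C^\infty$ function of $(u,\mu,w(u))$, and $\Lambda$ is a $C^\infty$ function of $(z,\Pi_\Omega(z))$. In particular, both are locally Lipschitz.

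**Proposition 4.1.** *The mapping $\Gamma$ is a bijection of $X\times(0,\infty)$ onto $\mathcal W$ with inverse $\Lambda$, and*

$$\Pi_\Omega(\Gamma(u,\mu))=w(u). \tag{4.2}$$

**Proof.** Lemma 4.1 with $(p,\tau)=w(u)$ and $v=\varepsilon(u-x(u))$ gives (4.2). Substitution then shows that $\Gamma(u,\mu)\in\mathcal W$ and $\Lambda(\Gamma(u,\mu))=(u,\mu)$.

Conversely, let $z\in\mathcal W$, $(u,\mu):=\Lambda(z)$, and $v:=(y-p)/\mu$. Then $z=(p+\mu v,\tau-\mu)$ and $u=p+v/\varepsilon$. Lemma 4.1 gives $(p,\tau)=w(u)$, and hence $\Gamma(u,\mu)=z$. $\square$

**Theorem 4.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, proper, and convex, let $\varepsilon>0$, and let $u_0\in X$. For each of the four properties P, the following are equivalent:*

*(i) $\Pi_\Omega$ has P at $z_0:=(u_0,\,t(u_0)-1/\varepsilon)$;*

*(ii) $(x(\cdot),t(\cdot))$ has P at $u_0$;*

*(iii) $x(\cdot)$ has P at $u_0$;*

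*(iv) $\nabla\hat f_\varepsilon$ has P at $u_0$.*

**Proof.** We use Lemma 2.2 throughout. Statements (ii), (iii), and (iv) are equivalent by (4.1) and the formula for $\nabla\hat f_\varepsilon$.

Next, $z_0=\Gamma(u_0,1/\varepsilon)$. By Proposition 4.1 and Theorem 2.1, $\Gamma$ has P at $(u_0,1/\varepsilon)$ if and only if $\Lambda$ has P at $z_0$. If (i) holds, then $\Lambda$ has P, hence so does $\Gamma$, and (ii) follows from $w=\Pi_\Omega\circ\Gamma(\cdot,1/\varepsilon)$. If (ii) holds, then $\Gamma$ has P, hence so does $\Lambda$, and (i) follows from $\Pi_\Omega=w\circ\Lambda_1$ on $\mathcal W$. $\square$

Theorem 4.1 of [10] states that (i) implies (ii) and (iv) when $x(u_0)\in\operatorname{int}(\operatorname{dom}f)$. That assumption is used there to estimate the limiting Jacobians of $\Pi_\Omega$ and so to verify a nonsingularity condition. The explicit inverse in Proposition 4.1 makes both the estimate and the assumption unnecessary.

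## 5 Conclusions

For locally Lipschitz functions in finite dimensions, we expressed four versions of semismoothness at a point as bounds on the defect $\Phi(sx)-s\Phi(x)$. The defect of a Lipschitz inverse is at most a constant times the defect of the original function, and this proves the inverse function theorem of Meng, Sun, and Zhao in full. Their theorem on generalized equations follows under its original assumptions. Their theorem on the Moreau-Yosida regularization becomes an equivalence that holds for every lower semicontinuous proper convex function.

## References

[1] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[2] A. Fischer, "Solution of monotone complementarity problems with locally Lipschitzian functions," *Mathematical Programming* 76 (1997) 513–532.

[3] M. P. Friedlander, A. Goodwin, and T. Hoheisel, "From perspective maps to epigraphical projections," arXiv:2102.06809.

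[4] H. Gfrerer and J. V. Outrata, "On a semismooth\* Newton method for solving generalized equations," *SIAM Journal on Optimization* 31 (2021) 489–517. Numbering follows arXiv:1904.09167.

[5] M. S. Gowda, "Inverse and implicit function theorems for H-differentiable and semismooth functions," *Optimization Methods and Software* 19 (2004) 443–461.

[6] B. Kummer, "Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization," *Journal of Optimization Theory and Applications* 70 (1991).

[7] B. Kummer, "An implicit-function theorem for $C^{0,1}$-equations and parametric $C^{1,1}$-optimization," *Journal of Mathematical Analysis and Applications* 158 (1991) 35–46.

[8] B. Kummer, "Newton's method based on generalized derivatives for nonsmooth functions: convergence analysis," in *Advances in Optimization*, Springer, Berlin, 1992, pp. 171–194.

[9] C. Ma, J. Ma, and D. Sun, "A level set method with secant iterations for the least-squares constrained nuclear norm minimization," arXiv:2603.12812 (2026).

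[10] F. Meng, D. Sun, and G. Zhao, "Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization," *Mathematical Programming* 104 (2005) 561–581. Numbering follows the manuscript of June 11, 2004.

[11] R. Mifflin, "Semismooth and semiconvex functions in constrained optimization," *SIAM Journal on Control and Optimization* 15 (1977).

[12] J. J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France* 93 (1965) 273–299.

[13] H. V. Ngai and J.-P. Penot, "Semismoothness and directional subconvexity of functions," *Pacific Journal of Optimization* 3 (2007) 323–344.

[14] L. Qi, "Convergence analysis of some algorithms for solving nonsmooth equations," *Mathematics of Operations Research* 18 (1993) 227–244.

[15] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming* 58 (1993) 353–367.

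[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[17] A. Shapiro, "On concepts of directional differentiability," *Journal of Optimization Theory and Applications* 66 (1990) 477–487.

[18] A. Shapiro, "Sensitivity analysis of generalized equations," *Journal of Mathematical Sciences* 115 (2003) 2554–2565.

[19] D. Sun and J. Sun, "Semismooth matrix valued functions," *Mathematics of Operations Research* 27 (2002) 150–169.
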